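# Logarithmic or Nearly Exponential: The Cost of Markovian Causal Identification with Minimal Non-Erasing Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friend, Kissinger, Spekkens, and Wolfe showed that a strictly positive Markovian causal model is determined by the exact outcome probabilities of any marginally informationally complete instruments. We ask how many trials the identification takes. The graph is known and has $n$ variables with $d$ values each, the in-degree is bounded, the mechanisms are bounded away from zero, and the same known instruments are available at every variable. For a single such instrument with the minimal number $d$ of outcomes that does not erase its variable on average, the worst-case cost obeys a dichotomy. If its branches span a *sharp map*, a nonzero non-negative map with only one possible output value, then $O(\log n)$ trials suffice to estimate all mechanisms. Otherwise, for every $\delta>0$ and some constant degree bound, even the sign of the effect of a variable on its child can require $\exp(n^{1-\delta})$ adaptive trials, while $\exp(O(n))$ trials always suffice. The lower bound also holds for almost every instrument with at most $d^2-d$ outcomes. For quantum Markov models, it holds for every minimal informationally complete measure-and-prepare instrument.

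**Keywords:** causal identification; instruments; causal Bayesian networks; sample complexity; measurement disturbance; quantum causal models

## 1. Introduction

Markovian causal models, in which every variable can be probed, are the easy case of causal identification for two reasons. First, the observational distribution determines all their mechanisms [1]. Second, it does so locally. Each mechanism is a conditional distribution on a vertex and its parents, so a sparse network can be learned from few samples [2].

Friend, Kissinger, Spekkens, and Wolfe [3] showed that the first property survives when perfect passive observation is replaced by noisy, coarse-grained, or disturbing instruments, provided that these are *marginally informationally complete*. Their theorem extends a three-node result of Barrett, Friend, and Kissinger [4]. The outcome distribution then need not factorize over the graph, and their procedure recovers each mechanism from the joint statistics of all earlier loci. This leaves open whether the second property survives, and hence whether such instruments can replace passive observation in a large network.

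We show that it usually does not. For a single instrument with the minimal number of outcomes that does not erase its variable on average, we determine exactly when it does. What matters is whether *one* linear combination of outcomes certifies *one* outgoing value. If so, every bounded-degree model with mechanisms bounded away from zero can be learned from logarithmically many trials. If not, some such models require nearly exponentially many. For example, consider an instrument that reads a bit correctly and then occasionally flips it. It is efficient if it flips only one of the two values, and inefficient if it can flip both, however rarely. Our lower bounds concern worst-case models, and their constant degree bound depends on the instrument.

The lower bound rests on the fact that a fully probed network can manufacture its own latent confounder. We first construct a finite gadget that converts perfectly hidden bits into a new perfectly hidden bit carried by fresh loci. Concatenating the gadget turns ordinary disturbance into a common cause that is almost independent of every outcome. The construction also applies to quantum Markov models [5] probed by minimal informationally complete measure-and-prepare instruments. Instruments of this kind have been studied as quantum counterparts of observation [4,6].

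Finite-sample bounds for causal Bayesian networks are known under perfect observation and perfect interventions [2,7,8]. The closest negative result is that of Schulman and Srivastava [9], who found identifiable effects with condition number $\Omega(\exp(n^{0.49}))$. Their models have latent confounders and are observed passively. Ours have no latent variables, and our bound is on the number of trials used by any procedure. Our algorithm combines the peeling argument of [3] with the use of a default value, as in the factor-graph algorithm of Abbeel, Koller, and Ng [10]. The lower bound borrows three general ideas: parities amplify secrecy [11], masks can be refreshed inside a probed circuit [12], and a constant-size error-reducing gadget can be concatenated [13].

## 2. Markovian Models, Instruments, and Sample Complexity

We use the framework of [3] in matrix notation. Variables take values in $[d]=\{1,\dots,d\}$, with $d\ge2$. We write $|b\rangle$ and $\langle a|$ for standard basis columns and rows, and $\mathbf 1$ for the row of ones.

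A *Markovian model* on a directed acyclic graph (DAG) with vertex set $V$ gives each locus $v$ a stochastic matrix $x_v(a\mid b_{\mathrm{pa}(v)})$, called its *mechanism*. This is the law of the value arriving at $v$, given the values leaving its parents. Let $\Delta_\alpha$ be the set of distributions on $[d]$ with all entries at least $\alpha$, where $0<\alpha<1/d$. A model is *$\alpha$-positive* if every column of every mechanism lies in $\Delta_\alpha$.

An *instrument* is a finite family of non-negative $d\times d$ matrices $f(b\mid a)$, its *branches*, whose sum is stochastic. The probability of realizing branch $f_v$ at every locus $v$ is

$$
\mu(f)=\sum_{b\in[d]^V}\ \prod_{v\in V}(f_vx_v)(b_v\mid b_{\mathrm{pa}(v)}). \tag{1}
$$

We write $\mu(f;\sigma)$ for the same sum with an extra factor $\sigma(b)$.

Throughout, one known finite set $\mathcal I$ of instruments is accessible at every locus, and $S$ is the real linear span of all its branches.

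**Definition 1** ([3]). *The set $\mathcal I$ is* marginally informationally complete *(MIC) if*

- **(M1)** *the rows $\mathbf 1f$, for $f\in S$, span $\mathbb R^d$;*
- **(M2)** *for every strictly positive distribution $\rho$, the columns $f\rho$, for $f\in S$, span $\mathbb R^d$.*

In a *trial*, an agent visits the loci of a fresh run of the model in topological order and applies an accessible instrument at each. Each choice may be random and may depend on everything seen so far, including earlier outcomes in the same trial.

**Definition 2.** *The* sample complexity $N_{\mathcal I}(n,k,\alpha,\varepsilon)$ *is the least $N$ with the following property. For every known DAG with $n$ vertices and in-degree at most $k$, some procedure using $N$ trials estimates all mechanism entries to within $\varepsilon$, with probability at least $2/3$, in every $\alpha$-positive model on that DAG.*

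Our upper bounds use only the *pooled instrument*, which chooses an accessible instrument uniformly at random and reports both the choice and the branch. Call its branches $f_y$ and their sum $\bar f$. The $f_y$ span $S$. If $\mathcal I$ is MIC, then (M2) and compactness of $\Delta_\alpha$ give a constant $\Gamma\geq1$ such that

$$
\|\xi\|_\infty\le\Gamma\max_y|\xi^{\mathsf T}f_y\rho|\qquad(\xi\in\mathbb R^d,\ \rho\in\Delta_\alpha). \tag{2}
$$

This yields a quantitative form of the main theorem of [3].

**Proposition 1.** *If $\mathcal I$ is MIC, then $N_{\mathcal I}(n,k,\alpha,\varepsilon)\le C^n\varepsilon^{-2}$ for $0<\varepsilon<1$, where $C$ depends only on $\mathcal I$ and $\alpha$.*

**Proof.** Number the loci topologically. Let $P_j(y_{>j}\mid b_{\le j})$ be the law of the later pooled outcomes when the first $j$ outgoing values are set to $b_{\le j}$. Then

$$
P_{j-1}(y_{\ge j}\mid b_{<j})=\sum_{b_j}(f_{y_j}x_j)(b_j\mid b_{<j})\,P_j(y_{>j}\mid b_{\le j}). \tag{3}
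$$

For two $\alpha$-positive models $x,x'$, put $\eta_j=\max_{b_{\le j}}\|P_j-P'_j\|_1$. Summing (3) over $y_{>j}$ and using (M1) shows that corresponding columns of $x_j$ and $x'_j$ differ by at most $C_1\eta_{j-1}$ in $\ell_1$. Subtracting the two instances of (3) therefore gives, for each $b_{<j}$,

$$
\sum_{y_{\ge j}}\Big|\sum_{b_j}(f_{y_j}x_j)(b_j\mid b_{<j})\,(P_j-P'_j)(y_{>j}\mid b_{\le j})\Big|\le(1+C_1)\eta_{j-1}.
$$

Applying (2) for each $y_{>j}$ gives $\eta_j\le\Gamma(1+C_1)\eta_{j-1}$. Thus all mechanisms differ by at most $C_2^n\eta_0$.

If the pooled instrument has $c$ branches, the empirical distribution of $N$ trials has expected $\ell_1$ error at most $\sqrt{c^n/N}$. Output an $\alpha$-positive model whose outcome distribution is closest to the empirical one, and apply Markov's inequality. $\square$

## 3. Sharp Maps and Examples

Three kinds of matrix govern whether the exponential bound can be improved.

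**Definition 3.** *A real matrix is* single-row *if at most one of its rows is nonzero, and* constant *if all its columns are equal. A* sharp map *is a nonzero single-row matrix with non-negative entries. An instrument is* erasing *if the sum of its branches is constant.*

A sharp map has the form $|o\rangle\phi$ with $\phi\ge0$. As a branch, it guarantees that the value $o$ leaves the locus. We will only need it to belong to $S$. Constant matrices are the linear combinations of discard-and-prepare maps. An erasing instrument cuts every causal chain through its locus when its outcome is ignored.

**Example 1.** Every branch $|a\rangle\langle a|$ of perfect passive observation is sharp. A MIC set of non-disturbing instruments spans all diagonal matrices, so it also spans sharp maps, however noisy its readings are.

**Example 2.** The atomic intervention $|o\rangle\mathbf 1$ is sharp. Any MIC set therefore acquires a sharp map when one adds the ability to reset a variable to one fixed value.

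**Example 3.** For $0\le p_1,p_2<1/2$, consider the branches

$$
\begin{bmatrix}1-p_1\\p_1\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix},
\qquad
\begin{bmatrix}p_2\\1-p_2\end{bmatrix}\begin{bmatrix}0&1\end{bmatrix}.
$$

This MIC instrument reports the arriving value $a$ and then flips it with probability $p_a$. The case $p_1=p_2=0.1$ is Example 15 of [3]. By the next proposition, its span contains a sharp map exactly when $p_1p_2=0$.

**Proposition 2.** *Let $\psi_y$ be distributions on $[d]$, and let $\phi_y$ be linearly independent rows of any common length, with $\sum_y\phi_y=\mathbf 1$. The span of the matrices $\psi_y\phi_y$ contains a nonzero single-row matrix if and only if some $\psi_y$ is a point mass. It contains a nonzero constant matrix only if all the $\psi_y$ are equal.*

**Proof.** By linear independence, row $b$ of $\sum_yz_y\psi_y\phi_y$ vanishes exactly when $z_y\psi_y(b)=0$ for every $y$. This proves the first claim. The same matrix equals $\psi\mathbf 1=\sum_y\psi\phi_y$ exactly when $z_y\psi_y=\psi$ for every $y$. If $\psi\ne0$, the distributions $\psi_y$ are then proportional, hence equal. $\square$

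## 4. Identification from a Sharp Map

**Theorem 1.** *Suppose that $\mathcal I$ is MIC and $S$ contains a sharp map. Then, for every $k$ and $\alpha$,*

$$
N_{\mathcal I}(n,k,\alpha,\varepsilon)=O(\varepsilon^{-2}\log n).
$$

*The procedure is non-adaptive and uses $O(n\varepsilon^{-2}\log n)$ arithmetic operations. The constants depend only on $\mathcal I$, $k$, and $\alpha$.*

Placing the sharp map $|o\rangle\phi$ at all parents of a locus reveals the column of its mechanism indexed by $(o,\dots,o)$. To reach the other columns, we release some parents from the value $o$ and place the sharp map at their parents. Each use of an earlier mechanism then involves fewer released loci. The recursion therefore stops after $k$ steps, whatever the depth of the graph.

**Lemma 1.** *Assume (2). Let $x_1,\dots,x_j$ be $\alpha$-positive mechanisms in topological order, and put $\Lambda(y,b)=\prod_{p\le j}(f_{y_p}x_p)(b_p\mid b_{<p})$. Then $\|\xi\|_\infty\le\Gamma^j\|\Lambda\xi\|_\infty$ for every $\xi:[d]^j\to\mathbb R$.*

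**Proof.** Let $\Lambda^{b_1}$ be the corresponding matrix for loci $2,\dots,j$ with $b_1$ fixed. Then

$$
(\Lambda\xi)(y)=\sum_{b_1}(f_{y_1}x_1)(b_1)\,\big(\Lambda^{b_1}\xi(b_1,\cdot)\big)(y_{>1}).
$$

By (2), $\|\Lambda^{b_1}\xi(b_1,\cdot)\|_\infty\le\Gamma\|\Lambda\xi\|_\infty$ for each $b_1$. Induct on $j$. $\square$

**Proof of Theorem 1.** Scale the sharp map $|o\rangle\phi$ so that the entries of $\phi$ sum to $1$. By (M1), choose $q_a\in S$ with $\mathbf 1q_a=\langle a|$. For a locus $w$ and a set $Z\subseteq\mathrm{pa}(w)$, let $x_w^Z(a\mid b_Z)$ be its mechanism with all parents outside $Z$ set to $o$. Put

$$
B=\Big(\mathrm{pa}(w)\cup\bigcup_{p\in Z}\mathrm{pa}(p)\Big)\setminus Z,\qquad\text{so that } |B|\le k+k^2.
$$

Let $m_a(y_Z)$ be the value of (1) with $q_a$ at $w$, with $f_{y_p}$ at each $p\in Z$, with $|o\rangle\phi$ on $B$, and with $\bar f$ elsewhere.

Expanding $q_a$ and $|o\rangle\phi$ in the pooled branches expresses $m_a(y_Z)$ as the expectation of a function of the outcomes on $B\cup Z\cup\{w\}$. This function is bounded independently of $n$. There are $O(n)$ such expectations in total. By Hoeffding's inequality and a union bound, $O(\eta^{-2}\log n)$ trials give estimates $\hat m_a$ that are all within $\eta$ with probability at least $2/3$. Assume that this event occurs.

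Fix a topological order, and let $O$ consist of the loci before $w$ that lie outside $B\cup Z$. In (1), sum out the loci after $w$, and then sum over $b_w$. The sharp maps force the value $o$ on $B$, so the factors at $Z\cup\{w\}$ do not depend on $b_O$. Hence

$$
m_a(y_Z)=\sum_{b_Z}\Lambda(y_Z,b_Z)\,L(b_Z)\,x_w^Z(a\mid b_Z). \tag{4}
$$

Here $\Lambda$ is the matrix of Lemma 1 built from the mechanisms $x_p^{Z\cap\mathrm{pa}(p)}$, $p\in Z$, and

$$
L(b_Z)=\sum_{b_O}\ \prod_{v\in O}(\bar fx_v)(b_v\mid b_{\mathrm{pa}(v)})\prod_{v\in B}(\phi x_v)(b_{\mathrm{pa}(v)}),
$$

with the value $o$ on $B$. The first product is a probability distribution on $b_O$, and each factor of the second lies in $[\alpha,1]$. Thus $\alpha^{k+k^2}\le L\le1$.

We estimate all the $x_w^Z$ in increasing order of $|Z|$, keeping every estimated column in $\Delta_\alpha$. Let $e_j$ be the largest entrywise error for $|Z|\le j$, with $e_{-1}=0$. Suppose $|Z|=j$. Since $|Z\cap\mathrm{pa}(p)|<j$ for every $p\in Z$, the earlier estimates provide a matrix $\hat\Lambda$. Choose $\hat\xi_a$ to minimize $\|\hat\Lambda\hat\xi_a-\hat m_a\|_\infty$. This is a linear program of constant size.

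By (4), the vector $\xi_a=L\,x_w^Z(a\mid\cdot)$, whose entries lie in $[0,1]$, has residual $O(e_{j-1}+\eta)$ in this program. Lemma 1, applied to $\hat\Lambda$, gives

$$
\|\hat\xi_a-\xi_a\|_\infty=O(e_{j-1}+\eta).
$$

Now $\sum_a\xi_a=L$. Divide $\hat\xi_a$ pointwise by $\max(\sum_{a'}\hat\xi_{a'},\alpha^{k+k^2})$, and replace each resulting column by a nearest point of $\Delta_\alpha$. We obtain $e_j\le C(e_{j-1}+\eta)$, with $C$ independent of $n$. Consequently $e_k=O(\eta)$. Taking $Z=\mathrm{pa}(w)$ and $\eta$ a small multiple of $\varepsilon$ proves the theorem. $\square$

## 5. Masks and the Cost of Disturbance

For loci $X$ and $Y$, define

$$
\mathrm{Eff}(X,Y)=P(Y=1\mid do(X=2))-P(Y=1\mid do(X=1)),
$$

where all other loci are left untouched.

**Theorem 2.** *Suppose that $S$ contains no nonzero single-row matrix and no nonzero constant matrix. For every $\alpha\in(0,1/d)$ and $\delta\in(0,1)$, there are $k$ and $\varepsilon>0$ such that the following holds for all sufficiently large $n$.*

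*There is a DAG with $n$ vertices, in-degree at most $k$, out-degree at most $3$, and an edge $X\to Y$. It carries two $\alpha$-positive models, differing only in the mechanism of $Y$, such that:*

1. *$\mathrm{Eff}(X,Y)\ge\varepsilon$ in one model and $\mathrm{Eff}(X,Y)\le-\varepsilon$ in the other;*
2. *every procedure that names the correct model with probability at least $2/3$ under each of them uses at least $\exp(n^{1-\delta})$ trials.*

Example 3 with $p_1=p_2=p>0$ illustrates the difficulty. The parity of the values leaving $r$ roots has bias $(1-2p)^r$ given the outcomes at those roots. It is therefore a well-hidden common cause, but a locus needs $r$ parents to use it. Computing the parity in stages would expose the intermediate results to the instruments. We need a way to obtain a bit that is about equally well hidden but is carried by a bounded number of loci.

### 5.1. Labels and Invisible Functions

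Let $H=\{\pm1\}^\nu$ with $2^\nu\ge d$. Choose distributions $\rho_h\in\Delta_\alpha$, indexed by *labels* $h\in H$, that span $\mathbb R^d$. Every mechanism below outputs mixtures of these distributions, so every model is $\alpha$-positive.

For $f\in S$, put $\tilde f(b\mid h)=(f\rho_h)(b)$, and let $\tilde S$ be the space of these matrices. Since the $\rho_h$ are normalized and spanning, the hypotheses of Theorem 2 give:

- **(N1)** deleting any one row is injective on $\tilde S$;
- **(N2)** no nonzero member of $\tilde S$ is independent of $h$.

For real functions of the labels and outgoing values at $j$ loci, write $G\equiv G'$ if

$$
\sum_{h\in H^j,\ b\in[d]^j}(G-G')(h,b)\prod_{i=1}^j\tilde f_i(b_i\mid h_i)=0
\qquad\text{for all }\tilde f_1,\dots,\tilde f_j\in\tilde S.
$$

This relation is preserved by linear combinations and by multiplication by any function of the variables at other loci.

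**Lemma 2.** *For every $\eta>0$, there are an integer $m$, a function $F:[d]^{2m}\to\{\pm1\}$, and a function $R(h,b)$ on $2m$ loci such that $F(b)\equiv R(h,b)$ and $|R|\le\eta$.*

**Proof.** By (N1), the sum of row $\beta$ of a member of $\tilde S$ is a linear function of its other rows. Thus, on one locus,

$$
1_{[b=\beta]}\equiv\tau_\beta(h,b)\qquad\text{for some }\tau_\beta\text{ with }\tau_\beta(h,\beta)=0.
$$

Let $\tau\ge1$ bound all the $|\tau_\beta|$. For $i\le m<j\le 2m$, let $b^{ij\to\beta\beta'}$ denote $b$ with coordinates $i,j$ replaced by $\beta,\beta'$. Any $F$ satisfies

$$
F(b)=\sum_{\beta,\beta'}F(b^{ij\to\beta\beta'})\,1_{[b_i=\beta]}1_{[b_j=\beta']},
$$

and the coefficients on the right do not depend on the variables at $i$ or $j$. Replace both indicators and average over $(i,j)$. This gives $F\equiv R$, where

$$
R(h,b)=\frac1{m^2}\sum_{i\le m<j}\ \sum_{\beta\ne b_i,\ \beta'\ne b_j}F(b^{ij\to\beta\beta'})\,\tau_\beta(h_i,b_i)\,\tau_{\beta'}(h_j,b_j).
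$$

Choose the values of $F$ to be independent fair signs. For fixed $(h,b)$, the arguments of $F$ in this sum are distinct, because each differs from $b$ exactly at $i$ and $j$. The squared coefficients sum to at most $d^2\tau^4/m^2$. By Hoeffding's inequality and a union bound,

$$
\Pr\big(\max|R|>\eta\big)\le2\,(d|H|)^{2m}\exp\!\Big(-\frac{\eta^2m^2}{2d^2\tau^4}\Big).
$$

This is less than $1$ for large $m$. $\square$

### 5.2. A Perfectly Hidden Bit

Lemma 2 leaves a remainder of constant size. The next lemma lets a single locus, denoted $*$, cancel that remainder exactly while keeping its mechanism normalized.

**Lemma 3.** *There are an integer $\ell$, a function $E(b,b_*)\in\{\pm1\}$, and a real function $g(h,h_*,b)$, where $h\in H^{2\ell}$ and $b\in[d]^{2\ell}$, such that*

$$
\sum_{h_*\in H}g(h,h_*,b)=0\qquad\text{and}\qquad Eg\equiv-E.
$$

*The function $g$ does not depend on $b_*$.*

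**Proof.** For $i\le\ell<j\le2\ell$, let $D_{ij}(b)$ be the set of $(d-1)^2$ points differing from $b$ exactly at $i$ and $j$. We first find a coloring $c:[d]^{2\ell}\to[d]$ such that, for every point $b$ and every color, some $D_{ij}(b)$ lies entirely in that color. For fixed $b$, the $\ell^2$ sets $D_{ij}(b)$ are disjoint. A uniformly random coloring therefore fails with probability at most

$$
d^{2\ell+1}\big(1-d^{-(d-1)^2}\big)^{\ell^2},
$$

which is less than $1$ for large $\ell$.

Such a coloring has the following property:

$$
\text{if }U\in\tilde S^{\otimes2\ell}\text{ and }U(b\mid\cdot)=0\text{ for all }b\text{ of one color, then }U=0. \tag{5}
$$

Indeed, given any $b$, choose $D_{ij}(b)$ of that color. Outside $i,j$, fix the outgoing values to those of $b$ and fix the labels arbitrarily. The resulting slice of $U$ belongs to $\tilde S\otimes\tilde S$. It vanishes after row $b_i$ is deleted from the first factor and row $b_j$ from the second. By (N1), this deletion is a tensor product of injective maps. The slice is therefore zero, which proves (5).

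Choose a basis $u_1,\dots,u_d$ of $\mathbb R^d$ consisting of sign vectors, and set

$$
E(b,b_*)=u_{c(b)}(b_*).
$$

Call $g(h,h_*,b)$ *admissible* if it sums to zero over $h_*$. Suppose that $W\in\tilde S^{\otimes(2\ell+1)}$ is orthogonal to $Eg$ for every admissible $g$. Then

$$
\sum_{b_*}u_{c(b)}(b_*)\,W(b,b_*\mid h,h_*)
$$

is independent of $h_*$. For a color $s$ and labels $h_*,h'_*$, consider

$$
U(b\mid h)=\sum_{b_*}u_s(b_*)\big[W(b,b_*\mid h,h_*)-W(b,b_*\mid h,h'_*)\big].
$$

This tensor belongs to $\tilde S^{\otimes2\ell}$ and vanishes on color $s$, so it is zero by (5). Since the $u_s$ form a basis, $W$ is independent of $h_*$. Every slice of $W$ at the locus $*$ belongs to $\tilde S$, so (N2) gives $W=0$.

By duality, the functions $Eg$ with $g$ admissible represent every linear functional on $\tilde S^{\otimes(2\ell+1)}$. One of them represents the same functional as $-E$. $\square$

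**Proposition 3.** *Under (N1) and (N2), there are an integer $M$, a function $\sigma:[d]^{M+1}\to\{\pm1\}$, and a stochastic kernel $\kappa(h_*\mid h,b)$, with $h\in H^M$ and $b\in[d]^M$, such that*

$$
\sigma(b,b_*)\,\kappa(h_*\mid h,b)\equiv0.
$$

**Proof.** Take $E,g$ from Lemma 3. On a disjoint block of loci, take $F,R$ from Lemma 2, with $\eta$ small enough that $|Rg|\le1$. Put $M=2m+2\ell$ and

$$
\sigma=FE,\qquad \kappa=\frac{1+FRg}{|H|}.
$$

The kernel is non-negative, sums to $1$ over $h_*$, and does not depend on $b_*$. Since $F^2=1$,

$$
|H|\,\sigma\kappa=FE+R\,Eg\equiv(F-R)E\equiv0.\qquad\square
$$

If the first $M$ labels were drawn uniformly by a latent common cause, then $\sigma$ would be a fair bit independent of all outcomes. In a Markovian model, earlier loci must supply those labels.

### 5.3. Concatenating Masks

**Definition 4.** *A* mask *consists of a Markovian model, a set of loci called its* carriers*, and a sign-valued function $\sigma$ of the values leaving the carriers. It has* leak at most $\lambda$ *if*

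$$
|\mu(f;\sigma)|\le\lambda\,\mu(f)
$$

*for every assignment $f$ of accessible branches.*

The *product* of masks is formed by taking the disjoint union of their models and carriers and multiplying their signs. Both sides of the inequality factorize, so leaks multiply.

**Lemma 4.** *Take $J$ disjoint masks of leak at most $\lambda$, with $J\lambda\le1/4$, and fix branches at all their loci. Let $\pi(z)$ be the joint probability of these branches and the sign vector $z\in\{\pm1\}^J$. If $|s(z)|\le p(z)$ for every $z$ and $\sum_zs(z)=0$, then*

$$
\Big|\sum_z\pi(z)s(z)\Big|\le2J\lambda\sum_z\pi(z)p(z).
$$

**Proof.** Since the masks are disjoint, $\pi(z)=c\prod_j(1+\lambda_jz_j)$ with $c\ge0$ and $|\lambda_j|\le\lambda$. The product differs from $1$ by at most

$$
(1+\lambda)^J-1\le\tfrac43J\lambda\le\tfrac13.
$$

The left side of the claim is therefore at most $\frac43J\lambda c\sum_zp(z)$, whereas $\sum_z\pi(z)p(z)\ge\frac23c\sum_zp(z)$. $\square$

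**Proposition 4.** *Assume (N1) and (N2). Let $M$ be as in Proposition 3, let $K=\nu M$, and fix an integer $r\ge2$. For every $t\ge0$ there is a mask with $O((rK)^t)$ loci and leak at most*

$$
\lambda_t=\frac{\exp(-r^t)}{2K}.
$$

*Its in-degree and number of carriers are bounded independently of $t$. Every locus has at most three children, and every carrier has at most one.*

**Proof.** For $t=0$, apply Lemma 2 with $\eta=\lambda_0$. Take $2m$ roots, all carriers, each with distribution $\bar\rho=|H|^{-1}\sum_h\rho_h$, and use the sign $F$. Since $F\equiv R$ and branches are non-negative, the leak is at most $\lambda_0$.

Given the mask at level $t$, form $K$ disjoint masks, each a product of $r$ copies of it. Each has leak at most $\lambda_t^r$. Read their $K$ signs as labels $h=(h_1,\dots,h_M)\in H^M$. Add new loci $1,\dots,M,*$ as follows.

- Locus $i$ has as parents the carriers that determine $h_i$. Its arriving value has distribution $\rho_{h_i}$.
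- Locus $*$ has as parents all the old carriers and the loci $1,\dots,M$. Its arriving value has distribution $\sum_{h_*}\kappa(h_*\mid h,b)\rho_{h_*}$, where $b$ lists the values leaving $1,\dots,M$.

The new carriers are these $M+1$ loci, and the new sign is the function $\sigma$ of Proposition 3.

Fix branches everywhere, and put

$$
s(h)=\sum_{b,b_*,h_*}\sigma(b,b_*)\,\kappa(h_*\mid h,b)\,\tilde f_*(b_*\mid h_*)\prod_{i=1}^M\tilde f_i(b_i\mid h_i).
$$

Define $p(h)$ by omitting $\sigma$. Then $|s|\le p$, and Proposition 3 gives $\sum_hs(h)=0$. The new loci depend on the old ones only through $h$, so

$$
\mu(f;\sigma)=\sum_h\pi(h)s(h),\qquad \mu(f)=\sum_h\pi(h)p(h).
$$

Since $K\lambda_t^r\le1/(2e)<1/4$, Lemma 4 bounds the new leak by

$$
2K\lambda_t^r=(2K)^{1-r}\exp(-r^{t+1})\le\lambda_{t+1}.
$$

The sizes satisfy $n_{t+1}=rKn_t+M+1$, so $n_t=O((rK)^t)$. Every in-degree is at most $rK\max(n_0,M+1)+M$. Each old carrier gains two children and ceases to be a carrier, and each new carrier has at most one child. $\square$

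### 5.4. Confounding an Edge

**Proof of Theorem 2.** By (N2), the matrix with entries $1_{[b=2]}-1_{[b=1]}$ is not in $\tilde S$. Hence there is a function $T(h,b)$ on one locus such that

$$
T\equiv0,\qquad|T|\le1,\qquad\theta:=\frac1{|H|}\sum_h\big(T(h,2)-T(h,1)\big)>0.
$$

Since the $\rho_h$ are normalized and spanning, two of them, $\rho'$ and $\rho''$, satisfy $\rho'(1)>\rho''(1)$.

*The models.* Fix a nonconstant function $\chi:[d]\to\{\pm1\}$. A single root with distribution $\bar\rho$ and sign $\chi$ is a mask of leak at most $1$. Form $\nu$ disjoint masks, each the product of a level-$t$ mask and $q$ such roots. Each has leak at most $\lambda_t$. Read their signs as a label $h\in H$.

Add $X$ and $Y$ as children of all the carriers, together with the edge $X\to Y$. Give them the mechanisms

$$
x_X=\rho_h,\qquad
x_Y^\pm=\frac{1\pm T(h,b_X)}2\,\rho'+\frac{1\mp T(h,b_X)}2\,\rho''.
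$$

The out-degree is at most $3$, and the in-degree is bounded independently of $t$.

*The effects.* In the two models,

$$
\mathrm{Eff}(X,Y)=\pm\frac{\rho'(1)-\rho''(1)}2\ \mathbb E\big[T(h,2)-T(h,1)\big],
$$

where the expectation refers to the untouched network. There the $\nu$ signs of $h$ are independent. Each has mean of absolute value at most $\gamma^q$, where $\gamma=|\sum_b\chi(b)\bar\rho(b)|<1$. Fix $q$, independently of $t$, so large that the expectation is at least $\theta/2$. The first claim follows with $\varepsilon=\theta(\rho'(1)-\rho''(1))/4$.

*The outcomes.* Fix branches everywhere, and put $c'=\mathbf 1f_Y\rho'\ge0$ and $c''=\mathbf 1f_Y\rho''\ge0$. The probabilities of these branches in the two models are $\mu_\pm(f)=\sum_h\pi(h)(p(h)\pm s(h))$, where

$$
p(h)=\frac{c'+c''}2\sum_b\tilde f_X(b\mid h),\qquad
s(h)=\frac{c'-c''}2\sum_b\tilde f_X(b\mid h)\,T(h,b).
$$

We have $|s|\le p$, and $\sum_hs(h)=0$ because $T\equiv0$. Since $\nu\le K$, Lemma 4 gives

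$$
|\mu_+(f)-\mu_-(f)|\le e^{-r^t}\big(\mu_+(f)+\mu_-(f)\big). \tag{6}
$$

Under any adaptive strategy, the probability of the record of a trial is $\mu_\pm(f)$ times the probabilities of the agent's choices. The latter are the same in both models. Summing (6) shows that, given the preceding trials, the two laws of the next record have total variation distance at most $e^{-r^t}$. Coupling the trials one at a time bounds the distance after $N$ trials by $Ne^{-r^t}$. Success probability $2/3$ under both models therefore requires $N\ge e^{r^t}/3$.

*The size.* The graph has at most $C(rK)^t$ vertices, with $C$ independent of $t$. Given $n$, take the largest $t$ with $C(rK)^t\le n$ and add isolated vertices, which preserves (6). Then

$$
r^t\ge\Big(\frac n{CrK}\Big)^{\log r/\log(rK)}.
$$

The constant $K$ does not depend on $r$, so we may fix $r$ with $\log r/\log(rK)>1-\delta$. For all large $n$, we obtain $e^{r^t}/3\ge\exp(n^{1-\delta})$. $\square$

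## 6. Minimal, Generic, and Quantum Instruments

By (M1), a MIC instrument has at least $d$ branches. We call it *minimal* if it has exactly $d$, as perfect passive observation does. For minimal non-erasing instruments, the hypotheses of Theorems 1 and 2 are complementary.

**Theorem 3.** *Let $\mathcal I$ consist of one minimal MIC instrument that is not erasing.*

1. *If $S$ contains a sharp map, then $N_{\mathcal I}(n,k,\alpha,\varepsilon)=O(\varepsilon^{-2}\log n)$ for all $k$ and $\alpha$.*
2. *Otherwise, for every $\alpha\in(0,1/d)$ and $\delta\in(0,1)$, there are $k$ and $\varepsilon>0$ such that, for all large $n$,*

$$
\exp(n^{1-\delta})\le N_{\mathcal I}(n,k,\alpha,\varepsilon)\le\exp(O(n)).
$$

*A minimal MIC instrument with $\circ$-separable branches $\psi_y\phi_y$, where the $\psi_y$ are distributions, is never erasing. It falls under the first case exactly when some $\psi_y$ is a point mass.*

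**Proof.** The upper bounds are Theorem 1 and Proposition 1. Suppose that $S$ contains no sharp map. Since $\dim S=d$, the map $f\mapsto\mathbf 1f$ is injective on $S$, and so is $f\mapsto f\rho$ for each strictly positive $\rho$.

If $0\ne|o\rangle\phi\in S$, then $\phi$ has entries of both signs, since otherwise this matrix or its negative would be sharp. Thus $\phi\rho=0$ for some strictly positive $\rho$, contradicting injectivity.

If $0\ne\psi\mathbf 1\in S$, then $\psi\mathbf 1-(\mathbf 1\psi)\bar f$ has zero column sums, so it vanishes. This makes $\bar f$ constant, contrary to assumption.

Theorem 2 therefore applies. The effects in its two models differ by at least $2\varepsilon$, so some entry of the mechanism of $Y$ differs by at least $\varepsilon$. Estimation to within $\varepsilon/3$ would distinguish the models, which proves the lower bound.

For separable branches, (M1) makes the $\phi_y$ linearly independent, and (M2) prevents the $\psi_y$ from all being equal. The last assertions follow from Proposition 2. $\square$

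In particular, the instrument of Example 3 has logarithmic sample complexity at every degree bound if and only if $p_1p_2=0$. For a typical instrument, adding outcomes does not help until there are more than $d^2-d$ of them.

**Proposition 5.** *For each $c\le d^2-d$, Lebesgue-almost every instrument with $c$ branches satisfies the hypotheses of Theorem 2. For $c=d^2-d+1$, a nonempty open set of instruments satisfies the hypotheses of Theorem 1.*

**Proof.** Parametrize instruments by their stochastic sum $\bar f$ and $c-1$ of their branches. They form a convex set with nonempty interior in the resulting affine space. The matrices excluded by Theorem 2 lie in $d+1$ subspaces of dimension $d$: one for each row, and the constant matrices.

Fix one such subspace. The identity matrix lies outside it, and can be extended to $c\le d^2-d$ matrices that are independent modulo it. Thus some minor expressing this independence is a nonzero polynomial on the affine space, and its zero set is null. This proves the first claim.

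For the second, take the branches $\frac1d|1\rangle\mathbf 1$ and $\frac1d|b\rangle\langle a|$, for $b\ne1$ and $a\in[d]$. They satisfy (M1), and satisfy (M2) on the whole closed simplex. By compactness, all nearby instruments are MIC. The last $d^2-d$ branches form a basis modulo the matrices supported on row $1$. After a small perturbation, we can therefore subtract a small combination of them from the first branch to obtain $|1\rangle\phi$ with $\phi$ close to $\frac1d\mathbf 1$. This map is sharp. $\square$

Finally, let each locus carry a $d$-dimensional quantum system. A *quantum Markov model* [5] assigns to each vertex a channel from its parents' outputs to its input, with pairwise commuting Choi operators. Their product is the process operator. A *minimal informationally complete measure-and-prepare instrument* has $d^2$ branches

$$
f_y(\varrho)=\operatorname{tr}(\Phi_y\varrho)\,\Psi_y,
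$$

where the measurement operators $\Phi_y$ and the states $\Psi_y$ each form a basis of the Hermitian operators. The symmetric informationally complete instruments used in [6] are examples. We interpret $do(X=b)$ as preparing $|b\rangle$, and $Y=1$ as an outcome of measurement in the same orthonormal basis.

**Theorem 4.** *Fix a minimal informationally complete measure-and-prepare instrument in dimension $d\ge2$, and let $\delta\in(0,1)$. There are an orthonormal basis and constants $k$ and $\varepsilon>0$ with the following property. For all large $n$, there are two quantum Markov models on one $n$-vertex DAG, of in-degree at most $k$ and out-degree at most $3$, that satisfy conclusions 1 and 2 of Theorem 2 when this instrument is used at every locus.*

**Proof.** Choose an orthonormal basis none of whose projectors is one of the finitely many $\Psi_y$. Take $H=\{\pm1\}^\nu$ with $2^\nu\ge d^2$, and choose full-rank states $\rho_h$ spanning the Hermitian operators.

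Consider mechanisms that measure the parents' outputs in the chosen basis and prepare a mixture $\varrho_v(b_{\mathrm{pa}(v)})$ of the $\rho_h$. Their Choi operators are diagonal on all shared systems, so they commute. The outcome probabilities are given by (1), with factor $\langle b_v|f_v(\varrho_v(b_{\mathrm{pa}(v)}))|b_v\rangle$ at $v$. The labelled branches are therefore

$$
\tilde f_y(b\mid h)=\psi_y(b)\phi_y(h),\qquad
\psi_y(b)=\langle b|\Psi_y|b\rangle,\qquad
\phi_y(h)=\operatorname{tr}(\Phi_y\rho_h).
$$

The rows $\phi_y$ are linearly independent and sum to $\mathbf 1$. No $\psi_y$ is a point mass, by the choice of basis. The $\psi_y$ are not all equal, because they span $\mathbb R^d$. Proposition 2 gives (N1) and (N2).

Section 5 uses the instruments only through these two properties and the non-negativity of the labelled branches. Its construction therefore applies with the quantum states $\rho_h$. In the calculation of the effect, read $\rho(b)$ as $\langle b|\rho|b\rangle$. Two of the $\rho_h$ differ at $b=1$ because they span, and $\gamma<1$ because they have full rank. $\square$

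With unrestricted controlled experiments, each mechanism of a bounded-degree quantum Markov model can be learned by process tomography on a bounded number of systems. Polynomially many trials then suffice. Theorem 4 thus gives a nearly exponential separation between these observations and intervention, even without latent variables.

## 7. Discussion

Marginal informational completeness explains why passive observation identifies Markovian models. The efficiency of passive observation has a further source, namely its ability to certify an outgoing value. Among minimal non-erasing instruments, that ability is necessary and sufficient for efficient identification at every degree bound, and it is needed for only one value. By Example 2 and Theorem 1, a single reset operation makes any MIC set efficient.

Our lower bound uses specially constructed mechanisms and a large constant in-degree. It does not determine the cost for typical models or for a prescribed small degree, and a gap remains between $\exp(n^{1-\delta})$ and $\exp(O(n))$. We have also not classified MIC sets whose span has no sharp map but contains a nonzero constant or signed single-row matrix. Among minimal instruments, only erasing ones can fall into this class.

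In the quantum setting, our proof needs the measure-and-prepare assumption. Consider branches

$$
f_y(\varrho)=\tfrac12\big(z_y\mathcal N(\varrho)+\mathcal N(\varrho)z_y\big),
$$

where $\mathcal N$ is a partially depolarizing channel and the $z_y$ form a Hermitian basis summing to the identity. These maps are completely positive when the $z_y$ are close enough to $I/d^2$. Their span contains the map with $z=|b\rangle\langle b|$, so it supplies a sharp map in every orthonormal basis. Whether such an instrument efficiently identifies all bounded-degree quantum Markov models is left open.

## References

1. Pearl, J. *Causality*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2009.
2. Dasgupta, S. The sample complexity of learning fixed-structure Bayesian networks. *Mach. Learn.* **1997**, *29*, 165–180.
3. Friend, I.; Kissinger, A.; Spekkens, R.W.; Wolfe, E. Compositional causal identification from imperfect or disturbing observations. *Entropy* **2025**, *27*, 732.
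4. Barrett, J.; Friend, I.; Kissinger, A. Quantum and classical Markovian graphical causal models and their identification. In *Proceedings of CSL 2025*; LIPIcs, Volume 326, pp. 48:1–48:23.
5. Barrett, J.; Lorenz, R.; Oreshkov, O. Quantum causal models. *arXiv* **2019**, arXiv:1906.10726.
6. Pienaar, J. Quantum causal models via QBism. *arXiv* **2018**, arXiv:1806.00895.
7. Acharya, J.; Bhattacharyya, A.; Daskalakis, C.; Kandasamy, S. Learning and testing causal models with interventions. *arXiv* **2018**, arXiv:1805.09697.
8. Bhattacharyya, A.; Gayen, S.; Kandasamy, S.; Maran, A.; Vinodchandran, N.V. Learning and sampling of atomic interventions from observations. *arXiv* **2020**, arXiv:2002.04232.
9. Schulman, L.J.; Srivastava, P. Stability of causal inference. In *Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence*, 2016.
10. Abbeel, P.; Koller, D.; Ng, A.Y. Learning factor graphs in polynomial time and sample complexity. *J. Mach. Learn. Res.* **2006**, *7*, 1743–1788.
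11. Bennett, C.H.; Brassard, G.; Robert, J.-M. Privacy amplification by public discussion. *SIAM J. Comput.* **1988**, *17*, 210–229.
12. Ishai, Y.; Sahai, A.; Wagner, D. Private circuits: Securing hardware against probing attacks. In *Advances in Cryptology, CRYPTO 2003*; pp. 463–481.
13. Aharonov, D.; Ben-Or, M. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.* **2008**, *38*, 1207–1282.
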